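\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Epath}{\mathbb{E}_{\mathrm{path}}}
\newcommand{\Erf}{\mathbb{E}_{\mathrm{rf}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}_{\mathrm{in}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp Rates in Width and Sample Size for\\ Random Feature Policies in Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

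\begin{document}
\maketitle

\begin{abstract}
A random feature neural network (RFNN) policy is trained by minimizing an empirical control objective over a ball of output weights. He, Filipovic and Gonon bound its expected objective gap by $N^{-1/2}+\sqrt{N(1+\log N)/n}$, for $N$ features and $n$ paths, which gives the rate $((\log n)/n)^{1/4}$. For the same estimator, with state dimension $d$ and hidden weights that have a third moment, we prove the bound
\[
N^{-\frac12-\frac{3}{2d}}+n^{-\frac12}.
\]
It holds in every dimension for isotropic feature laws, including the Student-$t$ law used by these authors, and for all admissible laws when $d\ge7$. The bound has no trade-off in the width and no logarithm. For isotropic laws we show that both terms are optimal, so that order $n^{d/(d+3)}$ features are necessary and sufficient for the minimax rate $n^{-1/2}$. The moment exponent three is also sharp: with heavier tails, the feedback loop can use a single large feature to overfit. One additional convex constraint on the output weights prevents this and gives the rate $n^{-1/2}$ under the original assumptions alone.
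\end{abstract}

\section{Introduction}

Direct policy optimization solves a stochastic control problem by fitting a feedback map to simulated trajectories. Two resources limit its accuracy, the size of the policy representation and the number of paths. This paper determines how much of each is needed when the policy is a ReLU network with random hidden parameters and a trained output layer.

We work in the framework of He, Filipovic and Gonon \cite{HFG}. A feedback policy $H$ generates states $X^H$ and actions $\alpha^H$, and its objective is
\begin{equation}\label{eq:J}
J(H)=\inf_{\beta\in\mathcal B}\Epath\bigl[\Lc(\beta,X^H,\alpha^H)\bigr].
\end{equation}
The auxiliary variable $\beta$ accommodates risk criteria such as CVaR. Let $\widehat H$ minimize the empirical version of $J$, computed from $n$ paths, over the RFNN class of width $N$. The main result of \cite[Corollary~4.13]{HFG} compares it with a regular benchmark $H^\star$:
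\begin{equation}\label{eq:old}
\Erf\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]\le C\Bigl(N^{-1/2}+\sqrt{N(1+\log N)/n}\Bigr).
\end{equation}

We improve both terms. Let $d$ be the state dimension and suppose that the hidden weights have a third moment. If the feature law is isotropic or $d\ge7$, then Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\Erf\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]\le C\Bigl(N^{-\frac12-\frac3{2d}}+n^{-\frac12}\Bigr).
\end{equation}
For other laws in dimension $d\le6$ the first term is $N^{-5/7}$. Nothing is added to the assumptions on the dynamics, the loss or the benchmark. According to \eqref{eq:old}, accuracy $\varepsilon$ is reached with order $\varepsilon^{-2}$ features and $\varepsilon^{-4}\log(1/\varepsilon)$ paths. According to \eqref{eq:new}, order $\varepsilon^{-2d/(d+3)}$ features and $\varepsilon^{-2}$ paths suffice. For isotropic laws, Theorem~\ref{thm:lower} shows that neither number can be reduced.

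For the approximation term, we observe that the policy only has to be accurate along the benchmark trajectory. We reserve a small fraction of the features as control variates for the rest, and we keep their weights small enough to stay in the prescribed ball. For the statistical term, we cover the policies in the uniform norm with a number of functions that does not depend on the width. Uniform covers pass through the feedback loop, and ours are small enough for chaining to converge.

The analysis in \cite{HFG} assumes only a first moment of the hidden weights, so it is natural to ask whether the third moment is needed. Theorem~\ref{thm:moment} shows that no lower moment suffices for their estimator. The other features can store the training noise in a tiny perturbation of one action, and one large feature can then amplify this perturbation at every later date. A bound on the path norm of the network removes the effect. With this convex constraint, the gap is $O(N^{-1/2}+n^{-1/2})$ under the assumptions of \cite{HFG} alone, and \eqref{eq:new} holds for all isotropic laws.

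\section{Related Work}

\paragraph{Direct policy optimization.}
Training a network policy on the loss of whole trajectories was proposed for control problems in \cite{HanE} and for hedging in \cite{Buehler}. Recent convergence analyses of such methods include \cite{Bokanowski,ChenDang}, while \cite{Hure} analyzes schemes that learn one date at a time. The closest work is \cite{HFG}, from which we take the model, the policy class and the trajectory stability argument. To our knowledge, \eqref{eq:old} is the best bound previously available for this estimator.

\paragraph{Randomized neural-network approximation.}
The rate $N^{-1/2}$ in \eqref{eq:old} comes from \cite{Gonon}. The exponent $\frac12+\frac3{2d}$ is well known in the approximation of functions of $d$ variables. It is the sharp exponent for trained shallow ReLU networks on their variation space \cite{SiegelXu}. Liu, Mao and Xu \cite{LMX} attain it in Lebesgue $L^2$ with well-distributed fixed features and weights of norm $O(N^{-1/2})$, and up to a logarithm with uniformly sampled features. He and Tian \cite{HeTian} remove the logarithm by combining deterministic and random neurons. Ballarin, Gonon and Grigoryeva \cite{BGG} obtain $N^{-1/2-s/(d+1)}$ for iid features when the representing density is H\"older of order $s\le1$, using the control neighbors of \cite{Leluc}. Saturation bounds for prescribed features are proved in \cite{MaoXu}.

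Our construction shares with \cite{HeTian,BGG} the idea of applying Monte Carlo to an interpolation residual, and the sample splitting is as in \cite{Oates}. The control problem adds three requirements. The input distribution is arbitrary, the radius of the weight ball cannot be enlarged, and all features come from a given law, whose density may have no regularity. Our lower bound also has to hold in $L^1$, because a Lipschitz objective does not detect the $L^2$ error.

\paragraph{Statistical learning and overlearning.}
Reppen and Soner \cite{ReppenSoner} bound the statistical error of trained feedback actions by Rademacher complexities. They also show that rich classes can overlearn by anticipating the training noise. Theorem~\ref{thm:moment} finds this effect inside a norm-constrained RFNN class. Baros, Cohen and Reisinger \cite{Baros} prove generalization bounds for a different estimator, based on regularized mean-field networks and dynamic programming. Our covering argument is the refinement of Maurey's sampling method due to Makovoz \cite{Makovoz}, which was applied to uniform ReLU approximation in \cite{KB}.

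\section{Basic Setup}

This section recalls the setting of \cite{HFG}. We write $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ may change from line to line and never depend on $N$ or $n$.

\subsection{Finite Horizon Stochastic Control Problem}

The state $X_t=(Y_t,Z_t)\in\mathcal X\subseteq\R^d$ has an exogenous part and a controlled part. Actions lie in a compact box $\Ac\subset\R^r$. A policy is a measurable map $H:\Xc\to\Ac$, where $\Xc=\mathcal X\times\{1,\dots,T\}\subset\R^m$ and $m=d+1$. Given a fixed $X_1$, measurable transition maps and iid innovations $\eta_1,\dots,\eta_T$, it generates $(X^H,\alpha^H)$ through
\[
\alpha_t=H(X_t,t),\qquad Y_{t+1}=\Phi_t(Y_t,\eta_t),\qquad Z_{t+1}=\Psi_t(Y_t,Z_t,\alpha_t,\eta_t).
\]
The objective is \eqref{eq:J}. The empirical objective $\widehat J_n$ replaces $\Epath$ by the average over $n$ independent innovation sequences.

\subsection{Random Feature Neural Network Policies}

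For $\theta=(A,b)\in\R^m\times\R$, let $\phi_\theta(x)=\sigma(A\cdot x+b)$ with $\sigma(z)=\max\{z,0\}$. We split $A=(a,a_0)$ into its state and time components. A network policy is obtained by clipping to $\Ac$ the vector with coordinates
\begin{equation}\label{eq:net}
b_j^{\rm out}+\sum_{k=1}^N w_{k,j}\,\phi_{\theta_{k,j}}(x),\qquad j=1,\dots,r.
\end{equation}
In an RFNN, $\theta_{1,j},\dots,\theta_{N,j}$ are iid copies of a random $\theta$ for each $j$, and all of them are independent of the paths. Different coordinates may or may not share their features. We write $\Erf$ for expectation over the features, or simply $\E$ when there is no ambiguity.

\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{ass:domain}
$\Xc\subseteq[-M,M]^m$. We put $D=M\sqrt m$ and $Q=[-M,M]^d\times\{1,\dots,T\}$.
\end{assumption}

\begin{assumption}\label{ass:law}
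$A$ and $b$ are independent, have strictly positive densities $\pi_A$ and $\pi_b$, and satisfy $\E[|A|+|b|]<\infty$.
\end{assumption}

\begin{assumption}\label{ass:benchmark}
Each coordinate of the benchmark policy $H^\star$ extends to $[-M,M]^m$ as $H_j^\star(x)=\int e^{ix\cdot\xi}G_j(\xi)\,d\xi$, where $\int(1+|\xi|^2)|G_j(\xi)|\,d\xi<\infty$ and
\begin{equation}\label{eq:Cw}
C_{{\rm w},j}:=\sup_{u,\xi}\bigl(\one_{[-M\|\xi\|_1,0]}(u)+4\,\one_{[-1,1]}(u)\bigr)\frac{|G_j(\xi)|+|G_j(-\xi)|}{\pi_b(u)\pi_A(\xi)}<\infty .
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:lip}
For all arguments,
\[
\|\Psi_t(y,z,\alpha,\eta)-\Psi_t(y,z',\alpha',\eta)\|_1\le L_X\|z-z'\|_1+L_A\|\alpha-\alpha'\|_1.
\]
The set $\mathcal B\subset\R$ is nonempty and compact. The loss satisfies $|\Lc|\le U$ and is $K_{\Lc}$-Lipschitz in $(\beta,X,\alpha)$ for the $\ell^1$ norm.
\end{assumption}

These are the assumptions of \cite{HFG} without two integrability conditions (on $\bar F$ and $I^{\rm int}_j$ in their notation) that we do not need. Our lower-bound examples satisfy those two conditions as well, since they have continuous densities and bounded, compactly supported $G_j$.

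Fix $B_{\rm out}>0$. The class $\Hc_N$ of \cite{HFG} consists of the RFNN policies with
\begin{equation}\label{eq:ball}
|b^{\rm out}|\le B_{\rm out},\qquad \sum_k w_{k,j}^2\le C_{{\rm w},j}^2/N\quad(j=1,\dots,r).
\end{equation}
We also use the subclass $\Hc_N^\circ\subseteq\Hc_N$ defined by the further path-norm constraint
\begin{equation}\label{eq:path}
\sum_k|w_{k,j}|\,|A_{k,j}|\le R_j:=2C_{{\rm w},j}\,\E|A|\quad(j=1,\dots,r),
\end{equation}
and we put $R=\sum_jR_j$. This constraint uses only the radii in \eqref{eq:ball} and the feature law.

We call the feature law \emph{isotropic} if $\pi_A$ is continuous and rotation invariant and $\pi_b$ is continuous and bounded. The gain over the Monte Carlo exponent will be
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
3/(2d)&\text{in case I: the law is isotropic},\\
3/(2\max\{d,7\})&\text{in case II: the law is not isotropic and }\E|A|^3<\infty,\\
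0&\text{in case III: all other laws}.
\end{cases}
\end{equation}

\begin{remark}
The experiments in \cite{HFG} use $A\sim t_5(0,I_m)$ and $b\sim t_2$. This law is isotropic and has $\E|A|^3<\infty$. The infinite variance of the bias causes no difficulty.
\end{remark}

\section{Theory}

All proofs are in Appendix~\ref{app}.

\subsection{Properties of RFNN}

We begin with a variant of the integral representation in \cite{Gonon}. The strict inequalities leave room for a correction of the output weights.

\begin{lemma}\label{lem:rep}
Fix $j$ with $C_{{\rm w},j}>0$. There is a bounded measurable function $g$ such that
\begin{equation}\label{eq:rep}
H_j^\star=\E[g(\theta)\phi_\theta]\ \text{ on }Q,\qquad \E[g(\theta)^2]<C_{{\rm w},j}^2,\qquad \E\bigl[|g(\theta)||A|\bigr]<R_j .
\end{equation}
The variable $|g(\theta)|(|A|+|b|)$ has a finite second moment, and a finite fourth moment if $\E|A|^3<\infty$. In case I, $g$ has compact support.
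\end{lemma}

Next, a new feature is close to a combination of earlier features with small coefficients.

\begin{proposition}\label{prop:interp}
Let $g$ be as in Lemma~\ref{lem:rep}, and let $\theta_0,\theta_1,\dots$ be iid copies of $\theta$. Let $q$ be the indicator of a sufficiently large ball in case I, let $q=g$ in case II, and let $q=0$ in case III. There is a constant $C$ such that, for every probability measure $\rho$ on $Q$, every $\ell\ge1$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:interp}
\E\min_{z\in\R^\ell,\ |z|^2\le\epsilon}\Bigl\|g(\theta_0)\phi_{\theta_0}-\sum_{k=1}^\ell z_k\,q(\theta_k)\phi_{\theta_k}\Bigr\|_{L^2(\rho)}^2\le C(\epsilon\ell)^{-2\gamma}.
\end{equation}
\end{proposition}

Averaging the residuals in \eqref{eq:interp} over the remaining features gains another factor $N^{-1/2}$.

\begin{theorem}\label{thm:policy}
For every probability measure $\rho$ on $\Xc$ there is a policy $H_N\in\Hc_N^\circ$, with weights that are measurable functions of the features, such that
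\[
\sum_{j=1}^r\Erf\|H_{N,j}-H_j^\star\|_{L^2(\rho)}\le CN^{-1/2-\gamma}.
\]
The constant does not depend on $\rho$.
\end{theorem}

\subsection{Approximation error}

The stability estimate of \cite[Corollary~4.8]{HFG} is stated for the uniform distance between two policies. Its proof uses their difference only along one of the two trajectories, which gives the following form.

\begin{lemma}\label{lem:stab}
Let $H$ be $L$-Lipschitz in the state for the $\ell^1$ norms, and let $H'$ be any policy. For every innovation sequence and every $\beta\in\mathcal B$,
\[
\bigl|\Lc(\beta,X^H,\alpha^H)-\Lc(\beta,X^{H'},\alpha^{H'})\bigr|\le K_T(L)\max_{t\le T}\bigl\|(H-H')(X_t^{H'},t)\bigr\|_1,
\]
where $K_T(L)=K_{\Lc}\bigl[T+L_A(1+L)\sum_{s=0}^{T-1}(T-s)(L_X+L_AL)^s\bigr]$.
\end{lemma}

We take $H'=H^\star$, so that the states on the right do not depend on the features. The Lipschitz constant is then that of the approximant, which is controlled by \eqref{eq:path}.

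\begin{theorem}\label{thm:approx}
There is a policy $H_N\in\Hc_N^\circ$, depending measurably on the features, such that $\Erf|J(H_N)-J(H^\star)|\le CN^{-1/2-\gamma}$.
\end{theorem}

\subsection{Statistical error}

Let $\mathcal V$ be the set of all network policies satisfying \eqref{eq:path}, with arbitrary width, hidden parameters and output bias. It contains $\Hc_N^\circ$ for every $N$ and every feature draw.

\begin{theorem}\label{thm:stat}
For arbitrary radii $R_j\ge0$ in \eqref{eq:path} and an absolute constant $C_0$,
\[
\Epath\sup_{H\in\mathcal V}|\widehat J_n(H)-J(H)|\le\frac{C_0\sqrt r\,m^3\,(U+\Xi)}{\sqrt n},\qquad \Xi=K_{\Lc}\diam\mathcal B+K_T(R)\,(DR+\diam\Ac),
\]
where diameters are taken in the $\ell^1$ norm.
\end{theorem}

The larger class $\Hc_N$ has bounded path norm unless the feature draw is atypical. With a third moment, such draws have probability $O(N^{-1/2})$. This cancels the factor $\sqrt N$ in a parameter-counting bound.

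\begin{theorem}\label{thm:stat2}
If $\E|A|^3<\infty$, then $\Erf\Epath\sup_{H\in\Hc_N}|\widehat J_n(H)-J(H)|\le Cn^{-1/2}$ for all $N,n\ge1$.
\end{theorem}

Combining the two errors gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:domain}--\ref{ass:lip} hold and let $\gamma$ be given by \eqref{eq:gamma}. Suppose that either
\begin{enumerate}
\item[(a)] $\E|A|^3<\infty$ and $\widehat H$ is a measurable minimizer of $\widehat J_n$ over $\Hc_N$, or
\item[(b)] $\widehat H$ is a measurable minimizer of $\widehat J_n$ over $\Hc_N^\circ$.
\end{enumerate}
Then, for all $N,n\ge1$,
\begin{equation}\label{eq:main}
\Erf\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]\le C\bigl(N^{-1/2-\gamma}+n^{-1/2}\bigr).
\end{equation}
The constant does not depend on $N$, $n$ or the law of the innovations.
\end{theorem}

Every width $N\ge n^{1/(1+2\gamma)}$ therefore gives the rate $n^{-1/2}$. When $\gamma=3/(2d)$, this means $N\ge n^{d/(d+3)}$.

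\begin{remark}
The statistical error can still increase with the width, as it does in the experiments of \cite{HFG}. Theorem~\ref{thm:stat2} says that it stays below a fixed multiple of $n^{-1/2}$. Theorem~\ref{thm:stat} also covers trained or adaptively selected features, as long as the final network obeys \eqref{eq:path}. We track the dependence on the dimension only in that theorem. As in \cite{HFG}, the constants may grow exponentially in $T$, and the cost of the minimization is not analyzed.
\end{remark}

\subsection{Lower bounds}

Both terms in \eqref{eq:new} are necessary, already with two decision dates and a smooth benchmark.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and fix an isotropic feature law with $\E|A|^3<\infty$. There are three control problems with $T=2$ and $r=1$ that satisfy the assumptions, have the same class $\Hc_N$, and have the following properties.
\begin{enumerate}
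\item[(a)] In the first problem $H^\star$ is optimal and, for all large $N$,
\[
\Erf\inf_{H\in\Hc_N}\bigl[J(H)-J(H^\star)\bigr]\ge cN^{-\frac12-\frac3{2d}}.
\]
\item[(b)] The other two differ only in the innovation law and the sign of the benchmark. Every rule that selects a policy from $n$ paths, possibly at random, has expected gap at least $1/(40\sqrt n)$ in one of them.
\end{enumerate}
\end{theorem}

Thus the worst-case gap of $\widehat H$ over these three problems has exactly the order \eqref{eq:new}. Finally, the third moment in Theorem~\ref{thm:main}(a) cannot be replaced by any lower moment.

\begin{theorem}\label{thm:moment}
Let $d=r=1$, $A\sim t_\nu(0,I_2)$ with $1<\nu<3$, and $b\sim t_2$. Let $\kappa\ge0$ satisfy $\kappa>\nu/2-1$. There is a control problem satisfying the assumptions in which, for $N=2n$ and all large $n$, every measurable minimizer $\widehat H$ of $\widehat J_n$ over $\Hc_N$ has
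\[
\Erf\Epath\bigl[J(\widehat H)-J(H^\star)\bigr]\ge c\,n^{-\kappa}.
\]
\end{theorem}

For every $\nu<3$ we can take $\kappa<1/2$. For $\nu<2$ we can take $\kappa=0$, and the gap does not tend to zero. In the same problem, the minimizer over $\Hc_N^\circ$ has gap $O(n^{-1/2})$ by Theorem~\ref{thm:main}(b).

\begin{thebibliography}{99}\small
\bibitem{vBE} B.~von Bahr and C.-G.~Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist., 36 (1965).
\bibitem{BGG} G.~Ballarin, L.~Gonon, and L.~Grigoryeva, \emph{Statistical inference with ill-conditioned random weight neural network sieves}, arXiv:2611.26410, 2026.
\bibitem{Baros} B.~Baros, S.~N.~Cohen, and C.~Reisinger, \emph{Mean-field generalisation bounds for learning controls in stochastic environments}, arXiv:2508.16001, 2025.
\bibitem{Bokanowski} O.~Bokanowski, J.-F.~Chassagneux, M.~Scaratti, and X.~Warin, \emph{Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis}, arXiv:2607.10254, 2026.
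\bibitem{Buehler} H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood, \emph{Deep hedging}, Quant. Finance, 19 (2019).
\bibitem{ChenDang} C.~Chen and D.-M.~Dang, \emph{Convergence of neural network policies for risk--reward optimization}, arXiv:2603.06563, 2026.
\bibitem{Cohen} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, \emph{Uniform sampling for matrix approximation}, Proc. ITCS, 2015.
\bibitem{Gonon} L.~Gonon, \emph{Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality}, J. Mach. Learn. Res., 24 (2023).
\bibitem{HanE} J.~Han and W.~E, \emph{Deep learning approximation for stochastic control problems}, arXiv:1611.07422, 2016.
\bibitem{HFG} G.~He, D.~Filipovic, and L.~Gonon, \emph{Random feature neural networks for stochastic optimal control}, arXiv:2611.30804, 2026.
\bibitem{HeTian} J.~He and Z.~Tian, \emph{Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks}, arXiv:2606.24795, 2026.
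\bibitem{Hure} C.~Hur\'e, H.~Pham, A.~Bachouch, and N.~Langren\'e, \emph{Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis}, SIAM J. Numer. Anal., 59 (2021).
\bibitem{KB} J.~M.~Klusowski and A.~R.~Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{Leluc} R.~Leluc, F.~Portier, J.~Segers, and A.~Zhuman, \emph{Speeding up Monte Carlo integration: control neighbors for optimal convergence}, arXiv:2305.06151, 2023.
\bibitem{LMX} X.~Liu, T.~Mao, and J.~Xu, \emph{Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks}, arXiv:2505.00351, 2025.
\bibitem{Makovoz} Y.~Makovoz, \emph{Random approximants and neural networks}, J. Approx. Theory, 85 (1996).
\bibitem{MaoXu} T.~Mao and J.~Xu, \emph{Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere}, arXiv:2510.04060, 2025.
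\bibitem{Matousek} J.~Matou\v sek, \emph{Geometric Discrepancy}, Springer, 1999.
\bibitem{Oates} C.~J.~Oates, M.~Girolami, and N.~Chopin, \emph{Control functionals for Monte Carlo integration}, J. R. Stat. Soc. Ser. B, 79 (2017).
\bibitem{ReppenSoner} A.~M.~Reppen and H.~M.~Soner, \emph{Deep empirical risk minimization in finance: looking into the future}, Math. Finance, 33 (2023).
\bibitem{SiegelXu} J.~W.~Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math., 24 (2024).
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:rep}}
\begin{proof}
Put $\bar G(\xi)=|G_j(\xi)|+|G_j(-\xi)|$ and $f_\xi(z)=\operatorname{Re}(e^{iz}G_j(\xi))$, so that $H_j^\star(x)=\int f_\xi(\xi\cdot x)\,d\xi$. Taylor's formula and the identity $\sigma(v)-\sigma(-v)=v$ give, for $|z|\le M\|\xi\|_1$,
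\begin{align*}
f_\xi(z)={}&\int_{-1}^1\bigl(\tfrac12f_\xi'(0)+\tfrac32f_\xi(0)u\bigr)\bigl[\sigma(z+u)-\sigma(-z-u)\bigr]\,du\\
&+\int_{-M\|\xi\|_1}^0\bigl[f_\xi''(-u)\sigma(z+u)+f_\xi''(u)\sigma(-z+u)\bigr]\,du .
\end{align*}
Set $z=\xi\cdot x$ and integrate over $\xi$. The integrals converge absolutely by Assumption~\ref{ass:benchmark}. After changing signs of the variables in the terms containing $-z$, we obtain $H_j^\star(x)=\iint h(\xi,u)\sigma(\xi\cdot x+u)\,du\,d\xi$ with
\begin{equation}\label{eq:h}
|h(\xi,u)|\le\bigl(\one_{[-M\|\xi\|_1,0]}(u)+2\,\one_{[-1,1]}(u)\bigr)\bar G(\xi).
\end{equation}
Let $g=h/(\pi_A\pi_b)$. Then $|g|\le C_{{\rm w},j}$, and $g$ vanishes on the event $\{b>1\}$, which has positive probability. This proves \eqref{eq:rep}.

By \eqref{eq:Cw}, $\bar G(\xi)\le C_{{\rm w},j}\pi_A(\xi)\pi_b(u)$ for all $u\in[-M\|\xi\|_1,0]$. Multiplying by $|u|$, integrating over this interval and using $\E|b|<\infty$ gives
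\begin{equation}\label{eq:decay}
\bar G(\xi)\le C|\xi|^{-2}\pi_A(\xi).
\end{equation}
Together with \eqref{eq:h}, this yields $\E[|g(\theta)||A|^p]\le C(1+\E|A|^{p-1})$ for $p=2,4$. The moment claims follow, because $g$ is bounded and $|b|\le1+D|A|$ wherever $g\ne0$.

In case I we move the large hidden weights to a fixed shell. Let $\Lambda\ge1$. By homogeneity of $\sigma$, the region $|\xi|>\Lambda$ contributes
\[
\int_{S^{m-1}}\int_{-D}^D k_\Lambda(\omega,v)\,\sigma(\omega\cdot x+v)\,dv\,d\omega,\qquad k_\Lambda(\omega,v)=\int_\Lambda^\infty h(s\omega,sv)\,s^{m+1}\,ds .
\]
By \eqref{eq:h}, \eqref{eq:decay} and rotation invariance, $\|k_\Lambda\|_\infty\le C\,\PP(|A|>\Lambda)$. The density
\[
h_\Lambda(s\omega,sv)=s^{-m-1}k_\Lambda(\omega,v)\,\one_{[1,2]}(s)\one_{[-D,D]}(v)
\]
has the same contribution. Hence $g\one_{\{|A|\le\Lambda\}}+h_\Lambda/(\pi_A\pi_b)$ also represents $H_j^\star$, and it has compact support. Its second term tends to zero uniformly as $\Lambda\to\infty$, because $\pi_A\pi_b$ is bounded below on compact sets. Both strict inequalities in \eqref{eq:rep} therefore persist for large $\Lambda$.
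\end{proof}

\subsection{Proof of Proposition~\ref{prop:interp}}

All norms of functions in this subsection are in $L^2(\rho)$. In case III it suffices to take $z=0$. Case II rests on two lemmas. The first is a leverage-counting argument in the spirit of \cite{Cohen}.

\begin{lemma}\label{lem:loo}
Let $\xi_0,\dots,\xi_\ell$ be iid in a separable Hilbert space, let $\epsilon\in(0,1]$, and let $e=\min_{|z|^2\le\epsilon}\|\xi_0-\sum_{k=1}^\ell z_k\xi_k\|$. For every finite-dimensional subspace $V$ and every $s>0$,
\[
\PP(e>s)\le\PP\bigl(\dist(\xi_0,V)>s/4\bigr)+\frac{3\dim V}{\epsilon\ell}.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of indices $i\in\{0,\dots,\ell\}$ such that $\dist(\xi_i,V)\le s/4$, but no combination of the other vectors with $|z|^2\le\epsilon$ lies within distance $s$ of $\xi_i$. By exchangeability, it suffices to show that $\#I\le3\dim V/\epsilon$ always holds.

Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'\in V$ and $\xi_i''\perp V$. Let $P$ be the orthogonal projection of $\R^I$ whose kernel is $\{z:\sum_{i\in I}z_i\xi_i'=0\}$. Its trace is at most $\dim V$. For $i\in I$,
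\[
y_i:=\xi_i-\sum_{k\in I}P_{ik}\xi_k=\xi_i''-\sum_{k\in I}P_{ik}\xi_k'',\qquad\text{so}\qquad\sum_{i\in I}\|y_i\|^2\le\sum_{i\in I}\|\xi_i''\|^2\le\frac{s^2\,\#I}{16}.
\]
Suppose that $P_{ii}\le\epsilon/2$ and $\|y_i\|\le s/2$. The coefficients $P_{ik}/(1-P_{ii})$, $k\ne i$, have squared norm $P_{ii}/(1-P_{ii})\le\epsilon$. They approximate $\xi_i$ with error $\|y_i\|/(1-P_{ii})\le s$, contradicting $i\in I$. Hence every $i\in I$ violates one of the two conditions, and $\#I\le2\dim V/\epsilon+\#I/4$.
\end{proof}

The second lemma uses Haussler's packing lemma, in the form of \cite[Lemma~5.14]{Matousek}. Suppose that a family of sets has $O(k^p)$ traces on every $k$-point set, where $p>1$. If the pairwise symmetric differences in a subfamily all have probability greater than $\delta$, then the subfamily has $O(\delta^{-p})$ members, uniformly in the probability measure. The cited statement is for the uniform measure on a finite set. It extends to any probability measure by applying it to a large iid sample, with repeated points treated as distinct. Half-spaces in $\R^d$ have $O(k^d)$ traces.

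\begin{lemma}\label{lem:width}
Let $p=\max\{d,7\}$. For every $\delta>0$ there is a subspace $V_\delta\subseteq L^2(\rho)$ such that $\dim V_\delta\le C\delta^{-p}$ and $\dist(\phi_\theta,V_\delta)\le C(|A|+|b|)\delta^{3/2}$ for all $\theta$. The constant depends only on $d$, $M$ and $T$.
\end{lemma}

\begin{proof}
For $\delta>1$ take $V_\delta=\{0\}$. Let $\delta\le1$. At each date, $\phi_\theta$ is either affine on the cube $[-M,M]^d$ or equal to $|a|\sigma(l)$, where $l$ is an affine function with unit gradient and a zero in the cube. Let $\mu$ be the average of the state marginal of $\rho$ and the uniform law on the ball $B(0,2D)$. A maximal separated family gives such functions $l_1,\dots,l_K$, with $K\le C\delta^{-p}$, so that for each $l$ one of the sets $E=\{l>0\}\triangle\{l_i>0\}$ has $\mu(E)\le\delta$.

We claim that $|l(X)|\le C\delta$ for every $X\in E$ in the cube. Suppose that $l(X)>0\ge l_i(X)$. The half-space $\{l_i>0\}$ occupies at most half of $B(X,D)$. Since $l(X)\le2D$, the half-space $\{l>0\}$ occupies a fraction of at least $\frac12+c\,l(X)$. Thus $c\,l(X)\le\mu(E)\le\delta$. The opposite case follows by taking complements.

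The function $\sigma(l)-l\one_{\{l_i>0\}}$ has absolute value $|l|\one_E$, so its squared norm at any date is at most $C\delta^3$. We let $V_\delta$ consist of the functions that, at each date, lie in the span of the affine functions and their products with the $\one_{\{l_i>0\}}$. Its dimension is at most $T(d+1)(K+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp} in case II]
Apply Lemma~\ref{lem:loo} to $\xi_k=g(\theta_k)\phi_{\theta_k}$ and $V_\delta$. Markov's inequality and the fourth moment in Lemma~\ref{lem:rep} give
\[
\PP(e>s)\le C\delta^6s^{-4}+C\delta^{-p}(\epsilon\ell)^{-1}.
\]
For $u>0$ take $s=u(\epsilon\ell)^{-3/(2p)}$ and $\delta=u^{4/(p+6)}(\epsilon\ell)^{-1/p}$. The right side becomes $Cu^{-4p/(p+6)}$. Since $p\ge7$, we have $4p/(p+6)>2$, and integration gives $\E e^2\le C(\epsilon\ell)^{-3/p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp} in case I]
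Condition on $\theta_0=(A,b)$, $A=(a,a_0)$. We may assume that $\theta_0$ lies in the compact support of $g$ and that $a\ne0$. Write $\bar X=(X,1)$, so that $|\bar X|\le D$ on the cube. At date $t$ we have $\phi_{\theta_0}=|v_t|\,\sigma(u_t\cdot\bar X)$, where $v_t=(a,a_0t+b)$ is bounded and $u_t=v_t/|v_t|$. We reproduce this function with features that have a kink only at date $t$.

Fix $d+2$ small balls $B_0,\dots,B_{d+1}$ in the unit ball of $\R^{d+1}$ such that $0$ lies in the convex hull of any choice of one point from each. For $h\in(0,1/2]$, let $E_{t,i}(h)$ be the set of parameters $(a',a_0',b')$ with
\[
a_0'\in[3D,3D+1],\qquad(a',a_0't+b')=s\,u'\quad\text{for some }s\in[1,2],\ u'\in u_t+hB_i .
\]
The vectors $su'$ fill a set containing a tube of length at least $1/2$ and radius $ch$ in $\R^{d+1}$. The sets $E_{t,i}(h)$ lie in a fixed compact set, so each has probability at least $ch^d$.

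Since $|su'\cdot\bar X|\le3D$, a feature from $E_{t,i}(h)$ vanishes before date $t$ and is affine after date $t$. Given one such feature for each $i$, write $u_t=\sum_i\lambda_iu_i'$ as a convex combination, and give the features the coefficients $|v_t|\lambda_i/s_i$. At date $t$ the result is $|v_t|\sum_i\lambda_i\sigma(u_i'\cdot\bar X)$. It equals $\phi_{\theta_0}$ where $|u_t\cdot\bar X|>Dh$ and is within $Ch$ of $\phi_{\theta_0}$ elsewhere. Summing over $t$ gives $\phi_{\theta_0}+f_0+f_1$, where
\begin{equation}\label{eq:slab}
|f_1(x)|\le Ch\,\one_{\{|A\cdot x+b|\le Ch\}}\qquad(x\in Q)
\end{equation}
and $f_0$ lies in a bounded subset of the space $\mathcal P$ of functions on $Q$ that are affine at each date.

It remains to cancel $f_0$. For each $t$, consider the parameters whose preactivation is negative on $Q$ before date $t$ and positive from date $t$ on. They form a nonempty open set. Their features belong to $\mathcal P$, and their restrictions to date $t$ span all affine functions. By triangularity, these features span $\mathcal P$ as $t$ varies. Choose a basis among them. By continuity, there are fixed balls around its parameters such that any choice of one parameter from each ball gives a basis in which $f_0$ has uniformly bounded coefficients. Let $q$ be the indicator of a ball containing these balls and all sets $E_{t,i}(h)$.

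Consider a block of $k$ features. Let $F_\iota$, $\iota\ge1$, be the event that it misses one of the fixed balls or one of the sets $E_{t,i}(2^{-\iota})$. Then $\PP(F_\iota\mid\theta_0)\le C\exp(-ck2^{-\iota d})$. Outside $F_\iota$, the block approximates $g(\theta_0)\phi_{\theta_0}$ with an error of the form \eqref{eq:slab}, $h=2^{-\iota}$, and with coefficient norm at most a constant $C_1\ge1$. Let $e_k$ be the least error attainable with coefficient norm at most $C_1$. Considering the first $\iota$ for which $F_\iota$ occurs gives
\[
e_k^2\le C\one_{F_1}+C\sum_{\iota\ge1}4^{-\iota}\rho\bigl(\{x:|A\cdot x+b|\le C2^{-\iota}\}\bigr)\one_{F_{\iota+1}};
\]
if none occurs, then $e_k=0$. Since $\pi_b$ is bounded, the $\rho$-measure in this sum has expectation at most $C2^{-\iota}$ over $\theta_0$. Hence
\[
\E e_k^2\le C\sum_{\iota\ge1}8^{-\iota}\exp(-ck2^{-\iota d})\le Ck^{-3/d}.
\]
Finally, form $K=\lceil C_1^2/\epsilon\rceil$ disjoint blocks of size $\lfloor\ell/K\rfloor$ and average their approximations. The squared coefficient norm is at most $C_1^2/K\le\epsilon$, and convexity gives \eqref{eq:interp}. If $\ell<K$, then $\epsilon\ell$ is bounded and $z=0$ suffices.
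\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}
\begin{proof}
We take zero output bias, treat each coordinate separately and drop the index $j$ from the features. If $C_{{\rm w},j}=0$, then $H_j^\star=0$ and zero weights are exact. Otherwise let $g$ and $q$ be as above. By \eqref{eq:rep} we can fix $\tau\in(0,1/4]$ such that
\begin{equation}\label{eq:tau}
\frac{\E g^2+\tau}{1-2\tau}+\tau^2\|q\|_\infty^2\le C_{{\rm w},j}^2,\qquad\E[|g||A|]+\tau+\tau\bigl(\E[q^2|A|^2]+\tau\bigr)^{1/2}\le R_j .
\end{equation}
We may assume $N\ge1/\tau$. Put $\ell=\lceil\tau N\rceil$ and $N'=N-\ell\ge(1-2\tau)N$.

Condition on $\theta_1,\dots,\theta_\ell$. For $i\ge0$, let $z^i(\theta)$ be the minimizer of least norm in \eqref{eq:interp}, with $\theta_0=\theta$ and $\epsilon=2^{-i}$. It is measurable, being a limit of unique ridge-regularized minimizers. Let $f^i(\theta)\in L^2(\rho)$ be the corresponding residual, and write $\E_\theta$ for integration over $\theta$ alone. Define
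\[
v^i=\E_\theta z^i(\theta)-\frac1{N'}\sum_{k>\ell}z^i(\theta_k),\qquad
w_k^i=\begin{cases}v_k^i\,q(\theta_k),&k\le\ell,\\ g(\theta_k)/N',&k>\ell.\end{cases}
\]
By \eqref{eq:rep},
\[
\sum_{k=1}^Nw_k^i\phi_{\theta_k}-H_j^\star=\frac1{N'}\sum_{k>\ell}f^i(\theta_k)-\E_\theta f^i(\theta).
\]
The right side is a centered average of conditionally iid terms. By Proposition~\ref{prop:interp}, its norm $e_i$ satisfies $\E e_i^2\le C4^{\gamma i}N^{-1-2\gamma}$.

Since $|z^i|\le2^{-i/2}$, the conditional mean of $|v^i|$ is at most $(2^iN')^{-1/2}$. Changing one $\theta_k$ with $k>\ell$ changes $|v^i|$ by at most $2\cdot2^{-i/2}/N'$. The bounded differences inequality gives
\[
\PP\bigl(|v^i|>(1+u)(2^iN')^{-1/2}\bigr)\le e^{-u^2/2},\qquad u\ge0.
\]
Let $I$ be the first $i$ with $|v^i|\le\tau/\sqrt N$. Then $\PP(I\ge i)\le C\exp(-c2^i)$, and Cauchy--Schwarz gives
\[
\E e_I\le\sum_{i\ge0}(\E e_i^2)^{1/2}\,\PP(I=i)^{1/2}\le CN^{-1/2-\gamma}.
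\]

Let $\Omega$ be the event that three sample means exceed their expectations by at most $\tau$: those of $g^2$ and $|g||A|$ over $k>\ell$, and that of $q^2|A|^2$ over $k\le N$. On $\Omega$, Cauchy--Schwarz and \eqref{eq:tau} show that $w^I$ satisfies \eqref{eq:ball} and \eqref{eq:path}. We use $w^I$ on $\Omega$ and zero weights elsewhere.

In case I the three variables are bounded, so $\PP(\Omega^c)\le3e^{-cN}$ by Hoeffding's inequality. In cases II and III they have finite variance by Lemma~\ref{lem:rep}, so $\PP(\Omega^c)\le C/N\le CN^{-1/2-\gamma}$. On $\Omega$, clipping does not increase the error, because $H^\star$ takes values in $\Ac$ on $\Xc$. On $\Omega^c$, the clipped error is at most $\diam\Ac$. This proves the bound.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:stab} and Theorem~\ref{thm:approx}}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $e$ be the maximum in the statement, $E_t=\|X_t^H-X_t^{H'}\|_1$ and $\Gamma=L_X+L_AL$. Inserting $H(X_t^{H'},t)$ between the two actions gives $\|\alpha_t^H-\alpha_t^{H'}\|_1\le LE_t+e$. The exogenous coordinates agree, so $E_{t+1}\le\Gamma E_t+L_Ae$, with $E_1=0$. Therefore $\sum_{t\le T+1}E_t\le L_Ae\sum_{s=0}^{T-1}(T-s)\Gamma^s$. The losses differ by at most $K_{\Lc}[Te+(1+L)\sum_tE_t]\le K_T(L)e$.
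\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\rho$ be the average over $t\le T$ of the laws of $(X_t^{H^\star},t)$, and take $H_N$ from Theorem~\ref{thm:policy}. It is $R$-Lipschitz by \eqref{eq:path}. In Lemma~\ref{lem:stab}, bound the maximum by the sum and take path expectations. The bound is uniform in $\beta$, so
\[
|J(H_N)-J(H^\star)|\le TK_T(R)\sum_j\|H_{N,j}-H_j^\star\|_{L^2(\rho)} .
\]
Taking $\Erf$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

We use the following standard form of chaining. Suppose that a class $\mathcal F$ has finite uniform-norm covers $\mathcal F_i$, $i\ge1$, with radii $\Delta_i\to0$. Suppose also that their elements are bounded by $U$, and that $\log(2\,\#\mathcal F_i)\le h_i$ with $h_i$ increasing. If $P_n$ is the empirical measure of $n$ iid draws from $P$, then
\begin{equation}\label{eq:chain}
\E\sup_{f\in\mathcal F}|P_nf-Pf|\le\frac C{\sqrt n}\Bigl(U\sqrt{h_1}+\sum_{i\ge1}(\Delta_i+\Delta_{i+1})\sqrt{h_{i+1}}\Bigr).
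\end{equation}
This follows by telescoping along the covers and applying Hoeffding's maximal inequality at each level. When $\mathcal F$ consists of the pathwise losses indexed by $(H,\beta)$, the supremum on the left dominates $\sup_H|\widehat J_n(H)-J(H)|$. Our classes are separable in the uniform norm, so the suprema are measurable.

\begin{proof}
All constants in this proof are absolute. Let $p=m+1$. Let $\mathcal G$ be the set of finite sums $\sum_k\lambda_k\sigma(\vartheta_k\cdot y)$ with $\sum_k|\lambda_k|\le1$ and $|\vartheta_k|\le1$, regarded as functions on the unit ball of $\R^p$. We claim that, for every integer $K\ge2$, $\mathcal G$ has a uniform cover of log-cardinality at most $CpK\log K$ and radius
\[
\varepsilon_K=C\sqrt{p\log K}\,K^{-1/2-1/p}.
\]

The unit ball has a $\delta$-net of at most $K$ points, where $\delta=3K^{-1/p}$. Let $\vartheta_k'$ be a net point nearest to $\vartheta_k$, and split $f\in\mathcal G$ as
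\[
f(y)=\sum_k\lambda_k\sigma(\vartheta_k'\cdot y)+\sum_k\lambda_k\bigl[\sigma(\vartheta_k\cdot y)-\sigma(\vartheta_k'\cdot y)\bigr].
\]
The first sum has at most $K$ distinct neurons. The second is the mean of a random function, equal to $\operatorname{sign}(\lambda_k)$ times the $k$th bracket with probability $|\lambda_k|$, and to zero with the remaining probability. This random function is $2$-Lipschitz and bounded by $\delta$. Apply Hoeffding's inequality to an average of $K$ copies, on a $K^{-1}$-net of the ball with at most $(3K)^p$ points. Some realization has uniform error at most $C\delta\sqrt{p\log K/K}+4/K$.

We have thus approximated $f$ by a network with at most $3K$ neurons and coefficients of total absolute value at most $3$. Round the hidden parameters to the $K^{-1}$-net and the coefficients to multiples of $K^{-2}$. This adds an error of at most $6/K$ and leaves at most $(7K^2(3K)^p)^{3K}$ networks. The claim follows.

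Put $y=(x/D,1)/\sqrt2$. If $|b|\le D|A|$, then $\phi_\theta(x)=2D|A|\,\sigma(\vartheta\cdot y)$ for some $|\vartheta|\le1$. Truncating any other bias to $[-D|A|,D|A|]$ changes $\phi_\theta$ by a constant on the cube. So the $j$th readout of a policy in $\mathcal V$ has the form $c_j+2DR_jf_j(y)$ with $f_j\in\mathcal G$. Because of the clipping, we may take $c_j$ within distance $2DR_j$ of the $j$th side of $\Ac$.

Cover each $f_j$ as above, and place each $c_j$ and $\beta$ on a net of at most $K+1$ points. Policies in $\mathcal V$ are $R$-Lipschitz. By Lemma~\ref{lem:stab}, the losses therefore have a cover of radius $C\Xi\varepsilon_K$ and log-cardinality $CrpK\log K$. With $K=2^i$, the bound \eqref{eq:chain} becomes
\[
\frac{C\sqrt r}{\sqrt n}\Bigl(U\sqrt p+\Xi\,p\sum_{i\ge1}i\,2^{-i/p}\Bigr)\le\frac{C\sqrt r\,p^3(U+\Xi)}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat2}}
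\begin{proof}
Let $S^2=N^{-1}\sum_{j,k}|A_{k,j}|^2$ and $s^2=\E S^2=r\E|A|^2$. By Cauchy--Schwarz, every policy in $\Hc_N$ satisfies $\sum_k|w_{k,j}||A_{k,j}|\le C_{{\rm w},j}S$. On $\{S^2\le2s^2\}$, Theorem~\ref{thm:stat} therefore bounds the conditional expected deviation by $Cn^{-1/2}$.

On the complement we count parameters, as in \cite[Theorem~4.11]{HFG}. Write each readout as $c_j+\sum_kw_{k,j}(\phi_{\theta_{k,j}}(x)-\phi_{\theta_{k,j}}(0))$. The sum is bounded by $DS\sqrt N|w_{\cdot,j}|$, so clipping allows us to assume $|c_j|\le C(1+S)$. The rescaled parameters $\sqrt Nw_{k,j}$, $c_j/(1+S)$ and $\beta$ lie in a ball of fixed radius in dimension $r(N+1)+1$. By Lemma~\ref{lem:stab}, the loss is $C(1+S)^{T+1}$-Lipschitz in them. The losses thus have covers of radius $2^{-i}$ and log-cardinality $CN(i+\log(2+S))$, and \eqref{eq:chain} gives
\[
\Epath\sup_{H\in\Hc_N}|\widehat J_n(H)-J(H)|\le C\sqrt{N\log(2+S)/n}.
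\]
On $\{S^2>2s^2\}$ we have $\sqrt{\log(2+S)}\le C|S^2-s^2|^{3/2}$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_k\zeta_k|^{3/2}\le2\sum_k\E|\zeta_k|^{3/2}$ for independent centered $\zeta_k$. Applying it to $|A_{k,j}|^2-\E|A|^2$ for each $j$ gives $\E|S^2-s^2|^{3/2}\le CN^{-1/2}$. Hence this event also contributes at most $Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\Hc$ be the class over which $\widehat H$ is computed. In both cases it contains the policy $H_N$ of Theorem~\ref{thm:approx}, so $\widehat J_n(\widehat H)\le\widehat J_n(H_N)$. Consequently
\[
J(\widehat H)-J(H^\star)\le|J(H_N)-J(H^\star)|+2\sup_{H\in\Hc}|\widehat J_n(H)-J(H)|.
\]
Take expectations and apply Theorem~\ref{thm:approx}, together with Theorem~\ref{thm:stat2} in case (a) or Theorem~\ref{thm:stat} in case (b). None of their constants depends on the innovation law.
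\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\varphi$ be the characteristic function of the uniform law on the ball of radius $1/4$ in $\R^m$. It is real and smooth, and $|\varphi|\le1$. All three problems have
\[
\mathcal X=[-1,1]^d,\quad\Ac=[-1,1],\quad M=T=2,\quad\mathcal B=\{0\},\quad X_1=0,\quad X_{t+1}=\eta_t .
\]
The benchmark is $\pm\varphi/2$. Its Fourier density is bounded and compactly supported, so Assumption~\ref{ass:benchmark} holds with the same constant for both signs.

\begin{proof}[Proof of (a)]
Let $\eta_t$ be uniform on $\mathcal X$, $H^\star=\varphi/2$, $f=H^\star(\cdot,2)$ and $\Lc=|\alpha_2-f(X_2)|$. Then $J(H^\star)=0$ and $J(H)=2^{-d}\|H(\cdot,2)-f\|_{L^1(\mathcal X)}$. We construct a test function that is almost orthogonal to the sampled features but not to $f$.

\emph{Step 1: the test function.} Differentiating the Fourier integral shows that $\Delta f(0)<0$. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\int f\Delta\chi=1$. At date $2$, the $k$th feature is $\phi_k=|a_k|\sigma(l_k)$, where $l_k(X)=\omega_k\cdot X+s_k$, $\omega_k=a_k/|a_k|$ and $s_k=(2a_{0,k}+b_k)/|a_k|$. The direction $\omega_k$ is uniform and independent of $|a_k|$. Given $A_k$, the offset $s_k$ has density at most $|a_k|\|\pi_b\|_\infty$. Since $\E|A|^3<\infty$, every measurable $W\ge0$ satisfies
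\begin{equation}\label{eq:dens}
\E\bigl[(1+|a_k|^2)W(\omega_k,s_k)\bigr]\le C\int_{S^{d-1}}\int_\R W(\omega,s)\,ds\,d\omega .
\end{equation}

Let $K=\Delta^dK^0$, where $K^0$ is a nonzero smooth radial function supported in the unit ball, and write $K_h=h^{-d}K(\cdot/h)$. Let $P(s)$ be the integral of $K$ over the hyperplane with first coordinate $s$. Then $P$ is even, nonzero and supported in $[-1,1]$. We normalize so that $\int P^2=1$. The transform $\widehat P(u)$ is bounded and $O(u^{2d})$ at zero, so $|\widehat P(u)|^2\le C|u|^{d-1}$. Plancherel's identity in $s$ and polar coordinates give, for compactly supported $v\in L^2(\R^d)$,
\begin{equation}\label{eq:slice}
\iint\Bigl|\frac1h\int v(X)P\Bigl(\frac{\omega\cdot X+s}h\Bigr)dX\Bigr|^2ds\,d\omega
=C\iint|\widehat P(hu)|^2|\widehat v(u\omega)|^2\,du\,d\omega\le Ch^{d-1}\|v\|_{L^2}^2 .
\end{equation}

Let $h=\delta N^{-1/d}$, where $\delta\in(0,1)$ is fixed below. Define
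\[
P_k=P(l_k/h),\qquad\bar P=\E P_1,\qquad S=\sum_{k=1}^N(P_k-\bar P),\qquad S_k=S-(P_k-\bar P).
\]
By \eqref{eq:dens}, $|\bar P|\le Ch$ and $\E S_k^2\le CNh$ pointwise. Let $\Lambda=4\|P\|_\infty N^{(1-1/d)/2}$, and let $F$ be clipping to $[-\Lambda,\Lambda]$. Set
\[
\psi=\chi-K_h*\bigl(\chi F(S)\bigr).
\]
For large $N$ this is a smooth function supported in $(-1,1)^d$. Since $f$ is smooth and $K=\Delta^dK^0$, we have $\|K_h*\Delta f\|_\infty\le Ch^{2d}$. Hence, for large $N$,
\begin{equation}\label{eq:test}
\int f\Delta\psi\ge1-Ch^{2d}\Lambda\ge\frac34,\qquad\|\Delta\psi\|_\infty\le C(1+h^{-2}\Lambda)\le C\delta^{-2}N^{\frac12+\frac3{2d}}.
\end{equation}

\emph{Step 2: correlation with the features.} Integration by parts gives $\int\phi_k\Delta\psi=|a_k|\int_{\{l_k=0\}}\psi$. Since $K$ is radial, $\int_{\{l_k=0\}}K_h*v=h^{-1}\int vP_k$. Since $|P_k-\bar P|\le\min\{C,\Lambda/2\}$, we can write
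\[
F(S)=F(S_k)+P_k-\bar P+e_k,\qquad|e_k|\le C\one_{\{|S_k|>\Lambda/2\}}.
\]
Therefore
\[
\int_{\{l_k=0\}}\psi=\Bigl[\int_{\{l_k=0\}}\chi-\frac1h\int\chi P_k^2+\frac1h\int\chi\bar PP_k\Bigr]-\frac1h\int\chi e_kP_k-\frac1h\int\chi F(S_k)P_k .
\]
The bracket is $O(h)$ uniformly, because $\chi$ is smooth, $\int P^2=1$ and $h^{-1}\int|\chi P_k|\le C$. For the other two terms we use that $S_k$ is independent of $\theta_k$. By Cauchy--Schwarz and Chebyshev's inequality, the second moment of the middle term given $\theta_k$ is at most $CNh/\Lambda^2\le C\delta$. By \eqref{eq:dens} and \eqref{eq:slice}, applied conditionally on $S_k$, the last term multiplied by $|a_k|$ has second moment at most
\[
Ch^{d-1}\,\E\|\chi F(S_k)\|_{L^2}^2\le CNh^d=C\delta^d.
\]
Thus $\E(\int\phi_k\Delta\psi)^2\le C\delta$, with $C$ independent of $\delta$.

\emph{Step 3: conclusion.} Let $u$ be the unclipped readout at date $2$ of any policy in $\Hc_N$. By \eqref{eq:ball},
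\[
\Bigl|\int u\Delta\psi\Bigr|\le C_{{\rm w},1}\Bigl(\frac1N\sum_k\Bigl(\int\phi_k\Delta\psi\Bigr)^2\Bigr)^{1/2}.
\]
By Step 2 and Markov's inequality, we can fix $\delta$ so that the right side is at most $1/4$ with probability at least $3/4$. On this event, \eqref{eq:test} gives $\|u-f\|_{L^1(\mathcal X)}\ge cN^{-1/2-3/(2d)}$ for all such $u$.

With probability at least $3/4$ we also have $N^{-1}\sum_k|A_k|^2\le4\E|A|^2$, and then all readouts share a fixed Lipschitz bound. If clipping changes $u$ at some point of $\mathcal X$, the clipped function differs from $f$ by at least $1/2$ there. By the Lipschitz bound, its $L^1$ distance from $f$ is then at least a positive constant. The lower bound thus holds for all of $\Hc_N$ with probability at least $1/2$. Since $J\ge0$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
This is Le Cam's two-point argument. Let $\epsilon=1/(10\sqrt n)$ and $s\in\{\pm1\}$. In problem $s$, the first coordinate of $\eta_t$ is a random sign with mean $s\epsilon$, and the other coordinates vanish. The loss is $-\alpha_1$ times the first coordinate of $X_2$, and the benchmark is $s\varphi/2$. A policy has gap $\epsilon(h_0-s\alpha_1)$, where $h_0=\varphi(0,1)/2\ge\cos(1/4)/2>0.45$.

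The sample consists of $2n$ signs. The Kullback--Leibler divergence between the two laws of one sign is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $\sqrt{3n}\,\epsilon<0.2$. Since $|\alpha_1|\le1$, the average of the two expected gaps is at least $\epsilon(h_0-0.2)\ge\epsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}
\begin{proof}
Define $\epsilon>0$ by $\nu(\frac12+\epsilon)=1+\kappa$, and fix $T\ge4$ with $\epsilon(T-2)>2$. Take $\mathcal X=[-2,1]$, $\Ac=[0,1]$, $M=T$, $\mathcal B=\{0\}$ and $B_{\rm out}=1$. Each innovation is a pair $(V_t,\zeta_t)$ of a uniform variable on $[-2,-1]$ and an independent symmetric sign. Let
\[
X_1=1,\qquad X_2=V_1,\qquad X_{t+1}=\alpha_t\ \ (2\le t<T),\qquad X_{T+1}=\zeta_T,
\]
and let $\Lc=\alpha_1(c_0-\alpha_TX_{T+1})$, where $c_0>0$ is fixed below. Then
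\begin{equation}\label{eq:gate}
J(H)=c_0H(1,1),\qquad\widehat J_n(H)\ge-H(1,1).
\end{equation}
With $\varphi$ as in Appendix~\ref{app:lower}, let $H^\star(X,t)=\varphi(X,t)^2\sin^2(t-1)$. It has a bounded, compactly supported Fourier density, and $J(H^\star)=0$. All assumptions hold, and $C_{\rm w}:=C_{{\rm w},1}>0$. By \eqref{eq:gate}, if some $H\in\Hc_N$ has $\widehat J_n(H)\le-c_0$, then $J(\widehat H)\ge c_0^2$. As the gap is never negative, it suffices to construct such an $H$ with probability at least $cn^{-\kappa}$.

\emph{Step 1: marking favorable paths.} Call one of the first $n$ features \emph{local} if $a\in[-2,-1]$, $|a_0|\le1/T$, and its kink $\xi=-(2a_0+b)/a$ at date $2$ lies in $[-2,-1]$. Its preactivation is $a(X-\xi)+a_0(t-2)$. It therefore vanishes for $X\ge0$ at every date, and it equals $|a|\sigma(\xi-X)$ at date $2$.

Divide $[-2,-1]$ into $n$ equal intervals, and each interval into five equal parts. Call an interval \emph{good} if the following hold:
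\begin{itemize}
\item its first, third and fifth parts each contain the kink of a local feature;
\item exactly one training path has $X_2$ in the interval, and this path has $X_2$ in the third part and $\zeta_T=1$.
\end{itemize}
We call such a path \emph{marked}. A feature is local with its kink in a given part with probability at least $c/n$. The second condition has probability $\frac1{10}(1-1/n)^{n-1}$ and is independent of the first. So for large $n$, each interval is good with probability at least some $p_0>0$ that depends only on $\nu$ and $T$. Set $c_0=p_0/16$. The fraction of marked paths is at least $p_0/2$ with probability at least $p_0/2$. For large $n$, with probability at least $p_0/4$, this holds and the sample mean of $\zeta_T$ is also at least $-p_0/4$.

In a good interval, three local features with weights at most $10$ in absolute value form a hat function of height $1/n$. It is supported in the interval and is at least $1/(3n)$ on the third part. Let $u$ be the sum of these hats multiplied by $C_{\rm w}/(50n)$. Its weight vector has norm at most $C_{\rm w}\sqrt{3n}/(5n)\le C_{\rm w}/(2\sqrt N)$. We have $u(X_2)\ge C_{\rm w}/(150n^2)$ on marked paths and $u(X_2)=0$ on all other training paths.

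\emph{Step 2: amplifying the marks.} Call one of the last $n$ features \emph{large} if
\[
n^{1/2+\epsilon}\le a\le2n^{1/2+\epsilon},\qquad\frac1{8T}\le-\frac{a_0}a\le\frac1{4T},\qquad|b|\le1 .
\]
Since $\pi_A(A)\asymp(1+|A|)^{-\nu-2}$, each feature is large with probability at least $cn^{-1-\kappa}$. So a large feature exists with probability at least $cn^{-\kappa}$, independently of Step 1. Give it the weight $C_{\rm w}/(2\sqrt N)$. It then contributes $\lambda\sigma(X-x_t)$ at date $t$, where $\lambda\ge cn^\epsilon$ and, for large $n$, $0<x_1<\dots<x_T\le0.3$.

Let $H\in\Hc_N$ consist of this feature, the network $u$, and an output bias $y\in[0,1/3]$. For large $n$, its actions are
\[
\alpha_1=1,\qquad\alpha_2=\min\{1,y+u(X_2)\},\qquad\alpha_t=\min\{1,y+\lambda\sigma(X_t-x_t)\}\quad(t\ge3).
\]
On an unmarked path $X_3=y$, and $\alpha_T$ is a continuous function of $y$ alone. It equals $0$ at $y=0$ and, for large $n$, equals $1$ at $y=1/3$. Choose $y$ so that $\alpha_T=1/2$.

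This unmarked trajectory satisfies $X_t>x_t$ for $3\le t\le T$. Otherwise $y\le X_t\le x_t$ for some $t$, and all actions from date $t$ on would equal $y<1/2$. An increase of $X_3$ is therefore multiplied by $\lambda$ at each date until the action reaches $1$, where it stays. By the choice of $T$, $\lambda^{T-2}C_{\rm w}/(150n^2)\ge1$ for large $n$. Hence $\alpha_T=1$ on every marked path, and
\[
\widehat J_n(H)=c_0-\frac1{2n}\sum_{i=1}^n\zeta_T^{(i)}-\frac{\#\{\text{marked paths}\}}{2n}\le c_0+\frac{p_0}8-\frac{p_0}4=-c_0 .\qedhere
\]
\end{proof}

\end{document}
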